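# ON A SHORT PROOF FOR THE MODIFIED GRADIENT RELAXATION METHOD

Claude

*Autonomous unpublished manuscript*

Camerini, Fratta and Maffioli showed that their modified gradient direction is at least as well aimed as the subgradient, provided the target level is attainable, the steps do not exceed the relaxation step, and the deflection parameter lies in $[0,2]$. We derive this theorem, and the decrease of the distance to the level set, from one linear recurrence. For a level below the maximum and steps that are at least a fixed fraction of their bound, the same recurrence gives their convergence result, without compactness or any theorem on Fejér-monotone sequences.

## 1. Introduction

For $c_k\in\mathbf R$ and $\mu_k\in\mathbf R^n$ $(k=1,\dots,K)$, consider the problem

P. 1
$$\max_\pi w(\pi),\qquad w(\pi)=\min_k\{c_k+\pi\cdot\mu_k\}.$$

Camerini, Fratta and Maffioli [4] modified the relaxation method of [1, 5, 7] by adding to each subgradient a multiple of the previous direction:

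$$s^m=\mu^m+\beta_m s^{m-1},\qquad \pi^{m+1}=\pi^m+t_ms^m. \tag{1}$$

Here $s^{-1}=0$, the point $\pi^0$ is arbitrary, and $\mu^m=\mu_k$ for an index $k$ attaining the minimum at $\pi^m$. With $w_m=w(\pi^m)$, we have

$$w(\pi)\le w_m+(\pi-\pi^m)\cdot\mu^m\quad\text{for all }\pi, \tag{2}$$

because the right-hand side equals $c_k+\pi\cdot\mu_k$.

Fix a level $\bar w$ for which $P=\{\pi:w(\pi)\ge\bar w\}$ is nonempty. The iteration stops if it enters $P$. Until then, the parameters satisfy

$$\beta_m\ge0,\qquad t_m>0,\qquad t_m\|s^m\|^2\le\bar w-w_m. \tag{3}$$

The rule of [4] for $\beta_m$ is

$$\beta_m=\begin{cases}-\gamma_m\dfrac{s^{m-1}\cdot\mu^m}{\|s^{m-1}\|^2}&\text{if }s^{m-1}\cdot\mu^m<0,\\[2mm] 0&\text{otherwise,}\end{cases}\qquad 0\le\gamma_m\le2. \tag{4}$$

The main theorem of [4] says that, under (3) and (4), the direction from $\pi^m$ to any point of $P$ makes no larger an angle with $s^m$ than with $\mu^m$. Two companion results concern the distance to that point and the convergence of the iterates.

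The analysis in [4] uses an inductive comparison of two scalar products, expansions of two squared norms, and the convergence theorem for Fejér-monotone sequences from [7]. Kim and Ahn [6] sharpened the distance estimate. Brännlund [3] treated general convex combinations of past subgradients. The closest work is that of Wang, Johansson and Zhang [10, Lemmas 4.2 and 4.3]. For constant $\beta_m$ and the optimal level, they isolate the inequality $(\bar\pi-\pi^m)\cdot s^{m-1}\ge0$, with $\bar\pi$ optimal, and obtain the decrease of distance. Multiplied by $\beta_m$, this inequality already occurs inside the induction of [4, eq. (16)]. The Fejér theorem also has a short proof, which uses a ball contained in $P$ [2, Proposition 5.10].

Our aim is to obtain all three results from a single calculation. We write a linear recurrence for the scalar product above and keep the margin $w(\bar\pi)-\bar w$, which those arguments discard. The angle and distance theorems then take a few lines each, and convergence follows by summation.

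Section 2 gives the statements and compares the arguments. Section 3 tests the hypotheses on small examples. The proofs use no outside result.

## 2. Properties of the modified gradient step

Throughout, (1) and (3) are assumed, $\bar\pi$ is any point of $P$, and $m$ is an index reached before the iteration stops, so that $w_m<\bar w$. Put

$$\delta=w(\bar\pi)-\bar w\ge0,\qquad h_m=(\bar\pi-\pi^m)\cdot s^{m-1}.$$

**Lemma 1.** *We have $h_0=0$ and*

$$h_{m+1}\ge\beta_mh_m+\delta. \tag{5}$$

*Consequently $h_m\ge0$ and $h_{m+1}\ge\delta$. Moreover, $\mu^m$ and $s^m$ have positive scalar product with $\bar\pi-\pi^m$, so neither is zero.*

**Theorem 1.** *If $\beta_m$ is given by (4), then $\|s^m\|\le\|\mu^m\|$ and*

$$\frac{(\bar\pi-\pi^m)\cdot s^m}{\|s^m\|}\ge\frac{(\bar\pi-\pi^m)\cdot\mu^m}{\|\mu^m\|}. \tag{6}$$

**Theorem 2.** *Every step moves strictly closer to $\bar\pi$. More precisely,*

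$$\|\bar\pi-\pi^m\|^2-\|\bar\pi-\pi^{m+1}\|^2>2\delta t_m. \tag{7}$$

**Theorem 3.** *Suppose that $w$ exceeds $\bar w$ somewhere and that, for some $\varepsilon>0$ and all $m$,*

$$t_m\|s^m\|^2\ge\varepsilon(\bar w-w_m). \tag{8}$$

*Suppose also that the directions $s^m$ are bounded, as they are whenever (4) is used throughout. Then the iterates either enter $P$ or converge to a point of its boundary.*

**Proofs.** See the Appendix.

Theorems 1 and 2 contain the theorems with the same numbers in [4], which have $\delta=0$. Lemma 2 of [4] is the inequality $\beta_mh_m\ge0$, and Theorem 3 is the convergence property stated there. That property is printed with only the conditions (3) and (8), but example (c) below shows that some restriction on the directions, such as (4), is needed.

Geometrically, $h_m\ge0$ says that $\bar\pi$ lies on or beyond the hyperplane through $\pi^m$ orthogonal to the last step. This sign, which is not new, cannot be avoided. If $\gamma_m=2$ and $\beta_m>0$, then $s^m$ is the mirror image of $\mu^m$, the denominators in (6) agree, and (6) is *equivalent* to $h_m\ge0$.

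The simplification lies in three places.

(i) The upper bound on the step is used only once, in the one-line derivation of (5). The induction reduces to the fact that a sequence starting at zero and obeying (5) stays nonnegative.

(ii) Theorem 1 needs no norm calculation, since rule (4) only rescales one orthogonal component of $\mu^m$. This is the familiar view of a relaxed projection [1, 7], applied here to the direction.

(iii) Theorem 3 needs neither cluster points nor an interior ball. The margin $\delta$ survives the deflection and makes the $t_m$ summable. Summing distance decrements against a margin is a classical device for undeflected methods [8, 9].

The savings in (i) and (ii) are modest, since the original proofs are short. The saving in (iii) removes a whole theorem from the argument.

## 3. Numerical examples

Three exact calculations show the role of the hypotheses.

(a) *The bound $\gamma_m\le2$ is sharp.* Let
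$$w(x,y)=\min\{y,\ 1+x-y,\ 1\},\qquad \bar w=1,\qquad \bar\pi=(1,1),\qquad \pi^0=(0,0).$$
Then $s^0=(0,1)$. The step $t_0=1$ gives $\pi^1=(0,1)$, $\mu^1=(1,-1)$ and $s^1=(1,\gamma_1-1)$. Inequality (6) reads
$$[1+(\gamma_1-1)^2]^{-1/2}\ge2^{-1/2},$$
which fails for every $\gamma_1>2$.

(b) *The step bound in (3) cannot be enlarged by a constant factor in Theorem 1.* In the same problem take $t_0=\lambda>1$ and $\gamma_1=2$. Then $\pi^1=(0,\lambda)$, $\mu^1=(1,-1)$ and $s^1=(1,1)$. Inequality (6) becomes $2-\lambda\ge\lambda$, which is false.

(c) *Boundedness cannot be dropped from Theorem 3.* Let $w(\pi)=\min\{\pi,2\}$ on $\mathbf R$, with $\bar w=1$ and $\pi^0=0$. Take $\beta_m=2$ and $t_m\|s^m\|^2=\frac12(\bar w-w_m)$, so that (3) and (8) hold. Then $s^m=2^{m+1}-1$ and
$$\pi^{m+1}-\pi^m=\frac{1-\pi^m}{2s^m}\le2^{-m-1},$$
with strict inequality for $m\ge1$. The limit is therefore less than $1$ and lies outside $P$.

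## 4. Conclusions

Under (3) and (4), the angle and distance theorems of [4] follow from the recurrence (5). So does the convergence result, when the level is below the maximum and (8) holds.

Theorems 2 and 3 also cover other rules with bounded directions. One is a constant $\beta_m\in[0,1)$. Another is the heuristic policy of [4, eq. (15)], which may violate $\gamma_m\le2$ but always gives $\|s^m\|\le2\|\mu^m\|$.

## Appendix

**Proof of Lemma 1.** Since $s^{-1}=0$, we have $h_0=0$. By (1), (2) and (3),

$$h_{m+1}-\beta_mh_m=(\bar\pi-\pi^m)\cdot\mu^m-t_m\|s^m\|^2\ \ge\ (w(\bar\pi)-w_m)-(\bar w-w_m)=\delta.$$

As $\beta_m\ge0$ and $\delta\ge0$, no $h_m$ is negative, and so $h_{m+1}\ge\delta$. Finally, $(\bar\pi-\pi^m)\cdot\mu^m>0$ by (2), and replacing $\mu^m$ by $s^m$ adds $\beta_mh_m\ge0$ to this product. ∎

**Proof of Theorem 1.** If $\beta_m=0$, then $s^m=\mu^m$. Otherwise, passing from $\mu^m$ to $s^m$ multiplies the component along $s^{m-1}$ by $1-\gamma_m\in[-1,1]$ and leaves the orthogonal component unchanged. Thus the denominator in (6) does not increase, while the positive numerator gains $\beta_mh_m\ge0$. ∎

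**Proof of Theorem 2.** Since $\bar\pi-\pi^m=(\bar\pi-\pi^{m+1})+t_ms^m$,

$$\|\bar\pi-\pi^m\|^2-\|\bar\pi-\pi^{m+1}\|^2=2t_mh_{m+1}+t_m^2\|s^m\|^2. \tag{9}$$

By Lemma 1, $h_{m+1}\ge\delta$ and $s^m\ne0$. ∎

**Proof of Theorem 3.** Let $\|s^m\|\le S$ for all $m$. Under (4), Theorem 1 allows $S=\max_k\|\mu_k\|$. Suppose that the iterates never enter $P$, and choose $\bar\pi$ with $\delta>0$. Summing (7) gives

$$\sum_m t_m\le\frac{\|\bar\pi-\pi^0\|^2}{2\delta}.$$

Hence $\sum_m t_ms^m$ converges absolutely, and $\pi^m$ has a limit. By (8),
$$0<\bar w-w_m\le S^2t_m/\varepsilon\to0,$$
so $w=\bar w$ at the limit. The limit belongs to $P$ and is approached from outside $P$, so it is a boundary point. ∎

**Remark.** If $\delta>0$, the limit exists under (3) alone, although by example (c) it may lie outside $P$. To see this, put $L=\max_k\|\mu_k\|$. Comparing $\|s^m\|\le\beta_m\|s^{m-1}\|+L$ with (5) gives, by induction, $\delta\|s^m\|\le Lh_{m+1}$. Summing (9) then yields
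$$\sum_m\|\pi^{m+1}-\pi^m\|\le \frac{L\|\bar\pi-\pi^0\|^2}{2\delta}.$$
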